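\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the error bounds for Expectation-Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation Propagation approximates a product of $n$ factors by a Gaussian.
Dehaene and Barthelm\'e proved that, when the factors are smooth and strongly
log-concave, every fixed point recovers the mean to within $\Oh(n^{-2})$ and the
inverse variance to within $\Oh(1)$, against $\Oh(n^{-1})$ and $\Oh(1)$ for the
Gaussian approximation at the mode. We give a short, self-contained proof of their
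theorem. It studies one function, the difference between the log-derivatives of a
density and of its moment-matched Gaussian. This function is orthogonal to affine
functions, which makes it small, and it is additive over the factors at a fixed
point. No moment of order higher than two has to be estimated. The bounds are
explicit, hold for every $n$, and use four derivatives of the log-factors.
\end{abstract}

\section*{Introduction}

Expectation Propagation (EP, \cite{minka}) fits a Gaussian to a posterior
distribution by matching moments one factor at a time. It costs more than the
Canonical Gaussian Approximation (CGA), which expands the log-density at its mode.
A theorem of Dehaene and Barthelm\'e \cite[Theorem~1]{db} shows what is gained: with
$n$ strongly log-concave factors, the error on the mean drops from $\Oh(n^{-1})$ to
$\Oh(n^{-2})$. Related work compares the EP iteration to Newton's method
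\cite{dblimit} and to a smoothed gradient descent \cite{dehaene}, and Katsevich and
Rigollet \cite{kr} obtain the same rates for Gaussian variational inference through
Hermite expansions. For the EP theorem itself, we know of no proof other than the
original one.

That proof is a calculation with moments. It sharpens the Brascamp-Lieb moment
inequality into a recurrence between even moments, bounds the third moment, and
feeds these bounds into Taylor expansions of several integration-by-parts
identities. In this article we replace that calculation by one orthogonality
relation and the Cauchy-Schwarz inequality. Section~\ref{sec:background} fixes the
setting and says which ideas are borrowed. Section~\ref{sec:results} proves the
theorem. The Supplement recalls the few lines that prove the one classical
inequality we use, and also recovers the supplementary results of \cite{db} on third
and fourth moments.

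\section{Background}\label{sec:background}

\subsection{The target and its CGA}

The target is a probability density on the real line, made of $n\ge1$ factors called
\emph{sites}:
\[
p\propto\prod_{i=1}^n f_i=e^{-\phi_p},\qquad f_i=e^{-\phi_i},\qquad
\phi_p=\sum_i\phi_i .
\]
Its mean is $\mu$, its variance is $v$ and its mode is $x^\star$. The CGA estimates
$\mu$ by $x^\star$ and $v^{-1}$ by $\phi_p''(x^\star)$.

\subsection{Fixed points of EP}

EP attaches to each site a function $q_i(x)=\exp(r_ix-\beta_ix^2/2)$. These define
a global approximation $q\propto\prod_iq_i$ and $n$ \emph{hybrids}
$h_i\propto q\,f_i/q_i$. We are at a \emph{fixed point} when $\beta=\sum_i\beta_i$
is positive and every $h_i$ is a probability density with the same mean $\mu_{EP}$
and the same variance $v_{EP}=1/\beta$ as the Gaussian $q$. How the fixed point was
reached plays no role. The definition of the hybrids gives
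\begin{equation}\label{eq:product}
\frac qp\;\propto\;\prod_i\frac q{h_i}.
\end{equation}

\subsection{What we take from earlier work}

From \cite{db} we keep the plan of applying the same estimates to the target and to
the hybrids and then summing over sites. We also keep the lower bound on the
$\beta_i$, the comparison of the means with the mode, and the order of the last
steps (mode, variance, mean). What changes is the way the second-order estimates are
obtained, and the equation that locates the mean.

Identity \eqref{eq:product} is the starting point of the corrections to EP of Paquet,
Winther and Opper \cite{pwo}. Our orthogonality relation is classical. It is
implicit in the form of the EP update given in \cite{dehaene}, and Johnson and
Barron \cite{jb} combine projections of the log-derivative with a Poincar\'e
inequality in their work on the central limit theorem. The interpolation in
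Lemma~\ref{lem} is the usual Ornstein-Uhlenbeck one; see \cite{fathi} for its use
with matched moments. Finally, the average of $\phi_p'$ under a Gaussian is the
quantity that variational inference sets to zero \cite{oa,kr}.

\subsection{Notation and three standard facts}

Let $X$ have density $h\propto e^{-\psi}$ with $\psi''\ge b>0$. We write $\E g$ for
$\E g(X)$, and $\|g\|=(\E g^2)^{1/2}$. Such a density has Gaussian tails, and all the
functions we integrate against it, including $\psi'$ and $\psi''$, grow at most
polynomially. We may therefore integrate by parts and differentiate under
expectations. For a $C^1$ function $g$ with $g'$ of polynomial growth,
\begin{align}
\E[\psi'g]&=\E g', \label{eq:ibp}\\
\Var g&\le b^{-1}\|g'\|^2,\qquad\text{and in particular}\quad\Var X\le b^{-1}.
\label{eq:bl}
\end{align}
Eq.~\eqref{eq:ibp} is integration by parts. Eq.~\eqref{eq:bl} is the Poincar\'e
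inequality of Brascamp and Lieb \cite{bl}, proved in Supplement~\ref{app:bl}. The
third fact is Taylor's formula: for any centered random variable $\xi$ with finite
variance and any real $y$,
\begin{equation}\label{eq:taylor}
|\E g(y+\xi)-g(y)|\le\tfrac12\sup|g''|\,\Var\xi .
\end{equation}

\section{Results}\label{sec:results}

We assume that every $\phi_i$ is $C^4$ and that, for all $i$ and $x$,
\begin{equation}\label{eq:hyp}
\phi_i''(x)\ge\beta_m>0,\qquad|\phi_i^{(3)}(x)|\le K_3,\qquad
|\phi_i^{(4)}(x)|\le K_4 .
\end{equation}
These are the hypotheses of \cite{db}, without the bounds on the fifth and sixth
derivatives. We first study a single log-concave density, and then turn to EP.

\subsection{Moment matching leaves a small residual}

Let $h\propto e^{-\psi}$ have mean $a$ and variance $s$, and let $\gamma$ be the
density of $\N(a,s)$. We call \emph{residual} of $h$ the function
\[
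\rho(x)=\Big(\log\frac\gamma h\Big)'(x)=\psi'(x)-\frac{x-a}s .
\]

\begin{lem}[Size of the residual]\label{lem}
If $\psi$ is $C^4$ with $\psi''\ge b>0$, $|\psi^{(3)}|\le L_3$ and
$|\psi^{(4)}|\le L_4$, then
\[
|\rho(a)|\le\frac{L_3}{2b},\qquad
-\frac{L_4}{2b}\le\rho'(a)\le\frac{L_4}{2b}+\frac{L_3^2}{b^2},\qquad
\Big|\int\rho\,\gamma\Big|\le\frac{L_3L_4}{3b^3}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:ibp}, $\E\psi'=0$ and $\E[(X-a)\psi']=1$. So \emph{$\rho$ is orthogonal
in $L^2(h)$ to all affine functions}. Any $C^2$ function $g$ can be compared with the
affine function $\ell(x)=\E g+(x-a)\E g'$ by using \eqref{eq:bl} twice:
\begin{equation}\label{eq:affine}
\|g-\ell\|^2\le b^{-1}\Var g'\le b^{-2}\|g''\|^2 .
\end{equation}
Hence $|\E[\rho g]|=|\E[\rho\,(g-\ell)]|\le\|\rho\|\,\|g''\|/b$. Since
$\rho''=\psi^{(3)}$, the choice $g=\rho$ gives $\|\rho\|\le L_3/b$, and so
\begin{equation}\label{eq:key}
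|\E[\rho g]|\le\frac{L_3}{b^2}\,\|g''\| .
\end{equation}

By \eqref{eq:ibp} and orthogonality, $\E\rho=0$ and
$\E\rho'=\E[\psi'\rho]=\|\rho\|^2\in[0,L_3^2/b^2]$. Applying \eqref{eq:taylor} to
$\rho$ and to $\rho'$, with $y=a$, $\xi=X-a$ and $s\le1/b$, proves the first two
claims.

For the third, take $W\sim\N(0,s)$ independent of $X$, and set
\[
X_t=a+(X-a)\cos t+W\sin t,\qquad F(t)=\E\rho(X_t).
\]
Then $F(0)=0$ and $F(\pi/2)=\int\rho\,\gamma$. Using \eqref{eq:ibp} first in $W$ and
then in $X$,
\[
\cos t\;\E[W\rho'(X_t)]=s\sin t\cos t\;\E\rho''(X_t)
=s\sin t\;\E[\psi'(X)\rho'(X_t)].
\]
It follows that
\[
F'(t)=\E\big[(W\cos t-(X-a)\sin t)\,\rho'(X_t)\big]
=s\sin t\;\E[\rho(X)\rho'(X_t)].
\]
For fixed $W$, the second derivative of $\rho'(X_t)$ with respect to $X$ is at most
$L_4\cos^2t$ in absolute value. So \eqref{eq:key} gives
$|F'(t)|\le L_3L_4b^{-3}\sin t\cos^2t$ on $[0,\pi/2]$, and the integral of
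$\sin t\cos^2t$ over this interval is $1/3$.
\end{proof}

\subsection{Residuals add up at a fixed point of EP}

Fix any fixed point of EP. The curvature of $-\log h_i$ is
$\phi_i''+\beta-\beta_i\ge\beta+\beta_m-\beta_i$. If we had $\beta_i<\beta_m$, then
\eqref{eq:bl} would make the variance of $h_i$ smaller than $1/\beta=v_{EP}$. Thus
$\beta_i\ge\beta_m$ for all $i$, and the curvature
$\phi_i''+\sum_{j\ne i}\beta_j$ is at least $n\beta_m$.

Lemma~\ref{lem} therefore applies with $b=n\beta_m$ to the target, where $L_d=nK_d$,
and to each hybrid, where $L_d=K_d$. Call the residuals $\rho_p$ and $\rho_i$. All
hybrids have the same matched Gaussian $\gamma=q$, so the log-derivative of
\eqref{eq:product} shows that $\sum_i\rho_i$ has the same form as $\rho_p$:
\[
\rho_p(x)=\phi_p'(x)-\frac{x-\mu}{v},\qquad
\sum_i\rho_i(x)=\phi_p'(x)-\frac{x-\mu_{EP}}{v_{EP}} .
\]
The three quantities bounded in the lemma are linear in the residual, so the bounds
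for the hybrids can be added. The first two claims show that both pairs
$(a,s)=(\mu,v)$ and $(a,s)=(\mu_{EP},v_{EP})$ satisfy
\begin{equation}\label{eq:both}
|\phi_p'(a)|\le\frac{K_3}{2\beta_m},\qquad
-\frac{K_4}{2\beta_m}\le\phi_p''(a)-\frac1s\le
\frac{K_4}{2\beta_m}+\frac{K_3^2}{\beta_m^2}.
\end{equation}
If $G(a,s)$ denotes the average of $\phi_p'$ under $\N(a,s)$, the third claim gives
\begin{equation}\label{eq:G}
|G(\mu,v)|\le n^{-1}\frac{K_3K_4}{3\beta_m^3},\qquad
|G(\mu_{EP},v_{EP})|\le n^{-2}\frac{K_3K_4}{3\beta_m^3}.
\end{equation}

\subsection{Reading off the errors of EP and of the CGA}\label{sec:read}

\paragraph{The mode.}
We have $\phi_p'(x^\star)=0$ and $\phi_p''\ge n\beta_m$. For both pairs,
\eqref{eq:both} thus gives
\begin{equation}\label{eq:mode}
|a-x^\star|\le\frac{K_3}{2n\beta_m^2}.
\end{equation}

\paragraph{The variance.}
Since $|\phi_p^{(3)}|\le nK_3$, we deduce
$|\phi_p''(a)-\phi_p''(x^\star)|\le K_3^2/(2\beta_m^2)$. By \eqref{eq:both} again,
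\begin{equation}\label{eq:interval}
-\frac{K_3^2}{2\beta_m^2}-\frac{K_4}{2\beta_m}\;\le\;\phi_p''(x^\star)-\frac1s
\;\le\;\frac{3K_3^2}{2\beta_m^2}+\frac{K_4}{2\beta_m}.
\end{equation}
So $v^{-1}$ and $v_{EP}^{-1}$ lie in a common interval of length
$B_2=2K_3^2/\beta_m^2+K_4/\beta_m$. Both variances are at most $1/(n\beta_m)$ by
\eqref{eq:bl}, whence $|v-v_{EP}|\le B_2/(n\beta_m)^2$.

\paragraph{The mean.}
The derivative of $G$ in $a$ is an average of $\phi_p''$, so it is at least
$n\beta_m$. Increasing $s$ amounts to adding independent centered noise, so
\eqref{eq:taylor} gives $|G(a,s)-G(a,s')|\le\frac12nK_3|s-s'|$. With \eqref{eq:G},
\begin{equation}\label{eq:mean}
n\beta_m|\mu-\mu_{EP}|\le|G(\mu,v)-G(\mu_{EP},v)|
\le(n^{-1}+n^{-2})\frac{K_3K_4}{3\beta_m^3}
+\frac{nK_3}2\,\frac{B_2}{(n\beta_m)^2}.
\end{equation}

Eqs.~\eqref{eq:mode}, \eqref{eq:interval} and \eqref{eq:mean} prove the following.

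\begin{thm}[Errors of EP and of the CGA]\label{thm:main}
Under \eqref{eq:hyp}, for every $n\ge1$ and every fixed point of EP,
\begin{align*}
|\mu-x^\star|&\le n^{-1}\frac{K_3}{2\beta_m^2},\\
|\mu-\mu_{EP}|&\le B_1(n)=n^{-2}\left[\frac{K_3^3}{\beta_m^5}
+\Big(\frac56+\frac1{3n}\Big)\frac{K_3K_4}{\beta_m^4}\right],\\
|v^{-1}-\phi_p''(x^\star)|&\le\frac{3K_3^2}{2\beta_m^2}+\frac{K_4}{2\beta_m},\\
|v^{-1}-v_{EP}^{-1}|&\le B_2=\frac{2K_3^2}{\beta_m^2}+\frac{K_4}{\beta_m}.
\end{align*}
\end{thm}

This contains Theorem~1 of \cite{db}. The first bound is the same, and the third has
$3/2$ in place of $2$. The other two appear in the supplement of \cite{db} as coupled
inequalities. The substitution described there, with Lipschitz constant $nK_3$ for
$\phi_p''$, yields our $B_2$ with $2+n^{-1}$ in place of $2$. The analogue of
\eqref{eq:mean} has an extra term in $K_5$ on the right, and
$n\beta_m-K_4/(2\beta_m)$ in place of $n\beta_m$ on the left, so that it is
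informative only for $n$ large enough. This loss comes from locating the mean with
the expansion $\phi_p'(a)+\frac s2\phi_p^{(3)}(a)$, which need not be monotone in
$a$, whereas $G$ always is.

The proof also shows, in this one-dimensional setting, why EP and Gaussian variational
inference have the same rates, an agreement pointed out in \cite{dehaene,kr}. The
variational approximation $\N(a,s)$ is such that $G(a,s)=0$ and the average of
$\phi_p''$ under it is $1/s$ \cite{oa}. Then $s\le1/(n\beta_m)$, and
\eqref{eq:taylor} gives \eqref{eq:both}. Section~\ref{sec:read} therefore applies
with this Gaussian in place of $q$, and gives the same $B_1(n)$ and $B_2$.

\section{Conclusion}

The accuracy of EP follows from two properties of the residual. Matching a mean and
a variance makes it orthogonal to affine functions, and the fixed-point condition
makes it additive over sites. The first property replaces the moment expansions of
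\cite{db} by the single inequality \eqref{eq:key}, and the second transfers all the
resulting estimates to EP at once. Like the original theorem, our result is limited
to strongly log-concave sites in one dimension. Since the lemma uses log-concavity
mainly through the Poincar\'e inequality, it may be a convenient starting point for
weaker hypotheses.

\begin{thebibliography}{10}

\bibitem{minka}
T.~P. Minka. Expectation Propagation for approximate Bayesian inference.
In \emph{Uncertainty in Artificial Intelligence 17}, pages 362--369, 2001.

\bibitem{db}
G.~Dehaene and S.~Barthelm\'e. Bounding errors of Expectation-Propagation.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.
arXiv:1601.02387.

\bibitem{dblimit}
G.~Dehaene and S.~Barthelm\'e. Expectation Propagation in the large-data limit.
arXiv:1503.08060, 2015.

\bibitem{dehaene}
G.~Dehaene. Expectation Propagation performs a smoothed gradient descent.
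arXiv:1612.05053, 2016.

\bibitem{kr}
A.~Katsevich and P.~Rigollet. On the approximation accuracy of Gaussian variational
inference. arXiv:2301.02168, 2023.

\bibitem{pwo}
U.~Paquet, O.~Winther and M.~Opper. Perturbation corrections in approximate
inference: mixture modelling applications. \emph{J. Mach. Learn. Res.},
10:1263--1304, 2009.

\bibitem{jb}
O.~Johnson and A.~Barron. Fisher information inequalities and the central limit
theorem. \emph{Probab. Theory Related Fields}, 129:391--409, 2004.

\bibitem{fathi}
M.~Fathi. Higher-order Stein kernels for Gaussian approximation.
arXiv:1812.02703, 2018.

\bibitem{oa}
M.~Opper and C.~Archambeau. The variational Gaussian approximation revisited.
\emph{Neural Computation}, 21:786--792, 2009.

\bibitem{bl}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn-Minkowski and
Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and
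with an application to the diffusion equation. \emph{J. Funct. Anal.},
22:366--389, 1976.

\end{thebibliography}

\newpage
\appendix
\part*{Supplementary information}

\section{Proving the Poincar\'e inequality}\label{app:bl}

We recall a standard one-dimensional argument for \eqref{eq:bl}.

\begin{proof}
Let $x_0$ be the zero of $\psi'$, and subtract a constant from $g$ so that
$g(x_0)=0$. The function $u=g/\psi'$ extends continuously to $x_0$, and it grows at
most polynomially because $|\psi'(x)|\ge b|x-x_0|$. We have
$(ug)'=2ug'-\psi''u^2$ away from $x_0$. This holds at $x_0$ too, because $ug$ and
the right-hand side are continuous. By \eqref{eq:ibp},
\[
\Var g\le\E g^2=\E[\psi'ug]=\E[2ug'-\psi''u^2]\le\E[2ug'-bu^2]
\le b^{-1}\|g'\|^2 .\qedhere
\]
\end{proof}

\section{Recovering the third and fourth moments}

Theorem~3 of \cite{db}, in its supplement, adds three statements about higher
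moments. They are not needed for Theorem~\ref{thm:main}, but they also follow from
\eqref{eq:affine}. Let $m_k^p$ and $m_k^i$ be the centered moments of $p$ and of
$h_i$.

\begin{thm}[Higher moments at a fixed point]
Assume \eqref{eq:hyp}, and that every $\phi_i$ is $C^5$ with
$|\phi_i^{(5)}|\le K_5$. At any fixed point of EP, with constants depending only on
$\beta_m,K_3,K_4,K_5$,
\[
m_3^p=\sum_im_3^i+\Oh(n^{-3}),\qquad m_4^p=3v_{EP}^2+\Oh(n^{-3}),\qquad
m_4^p=m_4^i+\Oh(n^{-3})\ \text{ for all }i .
\]
\end{thm}

\begin{proof}
We expand the two moments for the target and for the hybrids at the same time, and
then compare them using Theorem~\ref{thm:main}.

Let $h\propto e^{-\psi}$ be the target, with $\lambda=n$, or a hybrid, with
$\lambda=1$. In both cases $b=n\beta_m$ and $|\psi^{(d)}|\le\lambda K_d$ for
$d=3,4,5$. Put $Y=X-a$ and $m_k=\E Y^k$. Let
\[
\langle f,g\rangle=\Cov(f,g)-\E[Yf]\,\E[Yg]/s
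\]
be the inner product of the components of $f$ and $g$ orthogonal to affine functions.
By \eqref{eq:affine} and \eqref{eq:ibp} respectively,
\begin{equation}\label{eq:rec}
|\langle f,g\rangle|\le b^{-2}\|f''\|\,\|g''\|,\qquad
m_{k+1}=ks\,m_{k-1}-s\langle\psi',Y^k\rangle .
\end{equation}

We begin with rough bounds. Eq.~\eqref{eq:bl} gives $s=\Oh(n^{-1})$ and
$m_4\le s^2+4s/b=\Oh(n^{-2})$. Then \eqref{eq:rec} with $k=2$ and $k=4$ gives
$m_3/s=\Oh(n^{-1})$ and $m_5=\Oh(n^{-3})$. Therefore
\[
\langle Y^2,Y^3\rangle=m_5-sm_3-m_3m_4/s=\Oh(n^{-3}),\qquad
\langle Y^3,Y^3\rangle\le36s/b^2=\Oh(n^{-3}).
\]

Up to an affine function, $\psi'$ equals
$\frac12\psi^{(3)}(a)Y^2+\frac16\psi^{(4)}(a)Y^3+R$, where
$|R''|\le\frac12\lambda K_5Y^2$ and so $\|R''\|=\Oh(\lambda n^{-1})$. Hence, for
$k=2$ and $k=3$,
\[
\langle\psi',Y^k\rangle=\tfrac12\psi^{(3)}(a)\langle Y^2,Y^k\rangle
+\Oh(\lambda n^{-3}).
\]
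Inserting the case $k=3$ in \eqref{eq:rec} gives
\begin{equation}\label{eq:m4}
m_4=3s^2+\Oh(\lambda n^{-4}).
\end{equation}
Thus $\langle Y^2,Y^2\rangle=m_4-s^2-m_3^2/s=2s^2+\Oh(n^{-3})$, and the case $k=2$
gives
\begin{equation}\label{eq:m3}
m_3=-\psi^{(3)}(a)s^3+\Oh(\lambda n^{-4}).
\end{equation}

By Section~\ref{sec:read}, $v$ and $v_{EP}$ are $\Oh(n^{-1})$, while $v-v_{EP}$ and
$\mu-\mu_{EP}$ are $\Oh(n^{-2})$. Both claims on fourth moments now follow from
\eqref{eq:m4}. Summing \eqref{eq:m3} over the hybrids and using
$|\phi_p^{(d)}|\le nK_d$ for $d=3,4$, we get
\[
m_3^p-\sum_im_3^i=\phi_p^{(3)}(\mu_{EP})v_{EP}^3-\phi_p^{(3)}(\mu)v^3+\Oh(n^{-3})
=\Oh(n^{-3}).\qedhere
\]
\end{proof}

\end{document}
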